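# Continuous-time Dynamic Shortest Paths with Time Windows: Duality without Rational Transit Times

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the continuous-time dynamic shortest path problem with waiting, compact time windows and transit times of either sign, together with its linear program in a space of measures. Koch and Nasrabadi proved strong duality for networks without negative dynamic cycles when the costs are lower semi-continuous and piecewise analytic and the transit times and the time horizon are rational. We admit arbitrary real transit times and prove two results for bounded lower semi-continuous costs without negative dynamic cycles. First, if the costs have bounded variation, then there is no duality gap and the dual optimum is attained. Second, if the costs are piecewise analytic, then strong duality holds for all feasible pairs of terminals if and only if every infinite nonstop path of bounded cost meets a closed dynamic walk of cost zero that waits. In both results the additional regularity is needed only on arcs of zero-cost closed dynamic walks. We also determine the graphs and transit times for which strong duality holds for all such piecewise analytic costs, all windows and all feasible terminals.

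**Keywords** Dynamic Shortest Paths · Irrational Transit Times · Infinite-dimensional Linear Programming · Duality Theory · Minimal Sets

**Mathematics Subject Classification** 90C35 · 90C46 · 90C48 · 37B20

## 1 Introduction

In a finite network with constant costs, the absence of negative cycles guarantees both shortest paths and node potentials that certify their optimality. Either conclusion can fail in the *continuous-time dynamic shortest path problem*, in which

- an arc $e$ entered at time $\theta$ is left at time $\theta+\tau_e$,
- the price of using $e$ depends on $\theta$,
- one may wait at a node for any real amount of time within its time window.

The transit times $\tau_e$ may be negative, as they are in residual networks. If they are also incommensurable, a path can run forever inside bounded windows without waiting and without returning to a node at the same time. This paper determines what remains of linear programming duality in that situation.

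**Related Literature** Time-dependent shortest paths go back to Cooke and Halsey [2]. Orda and Rom [7,8] treat continuous time and observe that optimal routes can be infinite. Philpott [9] introduces the linear program in measures and proves strong duality for positive transit times and Lipschitz costs. Here *no duality gap* means that the primal and dual values are finite and equal, and *strong duality* means that both are also attained.

The closest work is that of Koch and Nasrabadi [5], who admit negative transit times. Their Theorem 2 gives an optimal extreme point and a piecewise analytic dual solution of the same value under four hypotheses: there is no negative dynamic cycle, the windows are compact, the costs are lower semi-continuous and piecewise analytic, and the transit times and the horizon are rational. They give examples against simply omitting a hypothesis, but these do not tell which networks have strong duality. Rationality is also assumed in the duality theorems for minimum cost flows over time of Pullan [10] and of Koch and Nasrabadi [6].

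On general infinite graphs, potentials require lower bounds on the costs of walks, and nonnegative cycles do not supply such bounds. Artstein-Avidan, Sadovsky and Wyczesany [1] make this point in optimal transport.

**Our Contribution** We keep the compact windows, the absence of negative dynamic cycles and the bounded lower semi-continuous costs of [5], and we allow any real transit times. Section 2 describes the model. An arc is called *critical* if it lies on a closed dynamic walk of cost zero.

Section 3 shows that neither rationality nor analyticity is needed on the dual side. If the costs of critical arcs have bounded variation, then there is no duality gap and the dual has an optimal solution (Theorem 1). The main step is a uniform lower bound on the costs of all dynamic walks.

Section 4 treats the primal side when the costs of critical arcs are piecewise analytic. We replace rationality by a condition that is necessary and sufficient for strong duality to hold for all feasible pairs of terminals (Theorem 2). For a single prescribed pair we claim only its sufficiency. Theorem 2 contains the strong duality theorem of [5]. It also shows that a graph with transit times has strong duality for all admissible windows, costs and terminals exactly when, in each strongly connected component, the transit times of the cycles are all nonnegative, all nonpositive, or commensurable (Corollary 1).

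From [5] we take the use of distance labels as dual solutions and the device of shifting nonstop subpaths in time. Minimal sets are a standard tool of topological dynamics [4]. Our use of recurrent walks with zero reduced cost parallels that of the Aubry set in discrete weak KAM theory [11]. The only measure-theoretic lemma is proved in Appendix A.

## 2 Problem description and formulation

Let $G=(V,E)$ be a finite directed graph, in which loops and parallel arcs are allowed. Each node $v$ has a *time window* $I_v=[a_v,b_v]$ with real $a_v\le b_v$. Each arc $e=(v,w)$ has a *transit time* $\tau_e\in\mathbb R$ and can be entered at the times in $I_e:=I_v\cap(I_w-\tau_e)$. Arcs with $I_e=\emptyset$ are deleted. The *cost function* of $e$ is $c_e:I_e\to\mathbb R$.

As in [5], waiting costs are absorbed into the arc costs. If waiting at $v$ has an integrable cost rate with primitive $C_v$, one adds $C_v(\theta)-C_w(\theta+\tau_e)$ to $c_e(\theta)$ and makes waiting free. This changes the objective by a constant that depends only on the terminals. All hypotheses below refer to the resulting arc costs.

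A *node-time pair* (NTP) is a pair $(v,\theta)$ with $\theta\in I_v$. The NTPs form a compact metrizable space $X$, the disjoint union of the windows. Its total length is
$$W:=\sum_{v\in V}(b_v-a_v).$$
For a function $f$ on $X$ we write $f_v(\theta)=f(v,\theta)$.

A walk in the graph $G$ will be called an *arc sequence*. The sum of the transit times of an arc sequence $Q$ is $\tau(Q)$. A *cycle of $G$* is a nonempty closed arc sequence with distinct tails.

A (dynamic) *walk* $P$ from $(v,\alpha)\in X$ to $(w,\beta)\in X$ consists of $n\ge0$ *steps* $(e_i,\theta_i)$ with $\theta_i\in I_{e_i}$, where $(e_1,\dots,e_n)$ is an arc sequence with nodes $v=v_1,\dots,v_{n+1}=w$. Its arrival and departure times
$$\alpha_1:=\alpha,\qquad \beta_i:=\theta_i,\quad \alpha_{i+1}:=\theta_i+\tau_{e_i}\quad(1\le i\le n),\qquad \beta_{n+1}:=\beta$$
must satisfy $\lambda_i:=\beta_i-\alpha_i\ge0$ for all $i$. The sets $\{v_i\}\times[\alpha_i,\beta_i]$ are the *stays* of $P$, and $P$ *visits* their elements. Its cost and waiting time are
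$$c(P):=\sum_{i=1}^n c_{e_i}(\theta_i),\qquad \lambda(P):=\sum_{i=1}^{n+1}\lambda_i .$$
The walk is *nonstop* if $\lambda(P)=0$, *closed* if its two ends are the same NTP, and a *path* if its stays are pairwise disjoint. In particular,
$$\lambda(P)\le W\qquad\text{for every path }P. \tag{1}$$

A pair $(\xi,\eta)$ of NTPs is *feasible* if there is a walk from $\xi$ to $\eta$. The infimum of the costs of these walks is $d(\xi,\eta)$, with $d(\xi,\eta)=\infty$ for infeasible pairs. A walk attaining the infimum is *shortest*.

The following two assumptions are in force throughout.

**Assumption 1** *No closed walk has negative cost.*

**Assumption 2** *Every cost function $c_e$ is bounded and lower semi-continuous.*

Closed walks split into dynamic cycles, so Assumption 1 is the negative cycle condition of [5]. We fix $M$ with $|c_e|\le M$ for all $e$.

If two stays of a walk intersect, we can delete the closed subwalk between them. This lowers the number of arcs and does not raise the cost. Hence every walk reduces to a path with the same ends and no larger cost.

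### 2.1 The linear program and its dual

Fix a feasible pair of *terminals* $\xi_s=(s,\theta_s)$ and $\xi_t=(t,\Theta)$. Let $\sigma_v$ be the part of the signed measure $\delta_{\xi_s}-\delta_{\xi_t}$ that lies at node $v$. A *flow* $x$ consists of finite nonnegative Borel measures $x_e$ on $I_e$. Its *storage* is given by
$$y_v(B):=\sigma_v(B)-\sum_{e\in\delta^+(v)}x_e(B)+\sum_{e\in\delta^-(v)}x_e(B-\tau_e) \tag{2}$$
for Borel sets $B\subseteq\mathbb R$, where $\delta^+(v)$ and $\delta^-(v)$ are the arcs leaving and entering $v$. The two programs of [5] are

$$\begin{aligned}\min\quad&\sum_{e\in E}\int c_e\,dx_e\\ \text{s.t.}\quad& y_v((-\infty,\theta])\ge0&&\forall v\in V,\ \theta\in\mathbb R,\end{aligned}\tag{LPM}$$

and

$$\begin{aligned}\max\quad&\pi(\xi_s)-\pi(\xi_t)\\ \text{s.t.}\quad&\pi_v(\theta)-\pi_w(\theta+\tau_e)\le c_e(\theta)&&\forall e=(v,w)\in E,\ \theta\in I_e,\\ &\pi_v:I_v\to\mathbb R\text{ nondecreasing and right-continuous}&&\forall v\in V.\end{aligned}\tag{LPM*}$$

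Their values are denoted by $V[\mathrm{LPM}]$ and $V[\mathrm{LPM}^*]$.

A walk $P$ from $\xi_s$ to $\xi_t$ gives the feasible flow $\chi^P_e:=\sum_{i:\,e_i=e}\delta_{\theta_i}$ of cost $c(P)$. If $P$ is a path, then $\chi^P$ is an extreme point of (LPM) [5, Theorem 1]. Indeed, two feasible flows with midpoint $\chi^P$ use only the steps of $P$ and store flow only during its stays. Since the stays are disjoint, conservation forces one unit onto each step in turn.

The first part of the next lemma is the usual weak duality. The second part lets us pass from optimal measures to paths. The proof is in Appendix A.

**Lemma 1** *Let $x$ and $\pi$ be primal and dual feasible. Then the cost of $x$ is at least $\pi(\xi_s)-\pi(\xi_t)$. If equality holds, then some path from $\xi_s$ to $\xi_t$ has this cost.*

## 3 Absence of a duality gap

Distance labels can serve as a dual solution only if they are bounded below. The following general form of [5, Example 3] shows that Assumptions 1 and 2 do not ensure this.

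*Example 1* Take two nodes $s,t$ with windows $[0,1]$ and two arcs $(s,t)$, $(t,s)$ with transit time zero. Let their costs be $f$ and $-f$, where $f$ is continuous. Closed walks cannot wait, so they cost zero. For $\theta_1\le\dots\le\theta_{2k}$ in $[0,1]$ there is a walk from $(s,0)$ to $(t,1)$ of cost
$$f(1)-\sum_{i=1}^k\bigl(f(\theta_{2i})-f(\theta_{2i-1})\bigr).$$
Thus $V[\mathrm{LPM}]=-\infty$ whenever $f$ has infinite variation.

Recall that an arc is *critical* if some closed walk of cost zero uses it. For the rest of this section we make the following assumption.

**Assumption 3** *The cost function of every critical arc has bounded variation.*

### 3.1 A lower bound for all walks

Let $\gamma$ be the least value of $|\tau(C)|$ over the cycles $C$ of $G$ with $\tau(C)<0$. If there is no such cycle, let $\gamma:=1$. Put
$$N_0:=|V|\bigl(\lfloor 2W/\gamma\rfloor+1\bigr).$$

**Lemma 2** *Every feasible pair is joined by a walk with at most $N_0$ arcs.*

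*Proof* Take a walk $P$ joining the pair with the least number $n$ of arcs. It is a path. If $i<j$ and $v_i=v_j$, then $\alpha_j<\alpha_i$, since otherwise we could replace the arcs in between by waiting.

Form $k:=\lfloor n/|V|\rfloor$ disjoint groups of $|V|$ consecutive arcs. Each group contains a cycle $C=(e_i,\dots,e_{j-1})$ of $G$, and
$$-\tau(C)=(\alpha_i-\alpha_j)+\sum_{l=i}^{j-1}\lambda_l .$$
The right-hand side is positive and hence at least $\gamma$. Now sum over the groups. Arrival times at each node decrease, so the intervals $(\alpha_j,\alpha_i)$ belonging to one node are disjoint. The first terms therefore add up to at most $W$. By (1), so do the second terms. Hence $k\gamma\le2W$ and $n\le N_0$. ∎

Mutual reachability partitions $X$ into *classes*. Because waiting is allowed, a class meets every window in an interval. We call a class *thick* if it contains two different NTPs with the same node.

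**Lemma 3** *There are at most $W/\gamma$ thick classes.*

*Proof* It suffices to show that a thick class $A$ has length at least $\gamma$. Among all walks from some $(v,\alpha)\in A$ to some $(v,\beta)\in A$ with $\beta<\alpha$, choose one with the least number $n$ of arcs. Then $n\ge1$, and the walk visits only NTPs of $A$.

Suppose that $v_i=v_j$ with $i<j$ and $(i,j)\ne(1,n+1)$. If $\alpha_j<\alpha_i$, the subwalk from $(v_i,\alpha_i)$ to $(v_j,\alpha_j)$ contradicts minimality. If $\alpha_i\le\alpha_j$, replacing this subwalk by waiting contradicts minimality. So the arc sequence is a cycle $C$ of $G$, and $\tau(C)\le\beta-\alpha<0$.

The class $A$ contains $\{v\}\times[\alpha_{n+1},\beta_1]$ and the stays at $v_2,\dots,v_n$. These sets lie at distinct nodes, and their total length is
$$\beta_1-\alpha_{n+1}+\sum_{i=2}^n\lambda_i=-\tau(C)\ge\gamma .\qquad∎$$

A walk inside one class can be closed up with $N_0$ arcs, which bounds its cost from below. Outside the thick classes, a walk never returns to a node at an earlier time. Accordingly, call a walk *monotone* if $\beta_i\le\alpha_j$ whenever $i<j$ and $v_i=v_j$.

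**Lemma 4** *There is a constant $L_1\ge0$ such that every monotone walk costs at least $-L_1$.*

*Proof* Scan the arcs of a monotone walk in order and erase each cycle of $G$ as soon as it closes. Fewer than $|V|$ arcs remain. The erased steps form *rounds*. A round consists of indices $i_1<\dots<i_r$ such that $(e_{i_1},\dots,e_{i_r})$ is a cycle of $G$ and $v_l\ne v_{i_1}$ for $i_1<l\le i_r$. We distinguish cycles also by their first arc. Then the index ranges $[i_1,i_r]$ of different rounds of the same cycle are disjoint.

There are finitely many cycles. It therefore suffices to bound from below the total cost of the rounds of one cycle $C=(f_1,\dots,f_r)$, independently of the walk.

For $t\in I_{f_1}\times\dots\times I_{f_r}$ define
$$g_k(t):=t_{k+1}-t_k-\tau_{f_k}\quad(k<r),\qquad g_r(t):=t_r+\tau_{f_r}-t_1 .$$
Let $t^1,\dots,t^p$ be the vectors of entry times of the rounds of $C$, in their order along the walk. By monotonicity, $g_k(t^j)$ is nonnegative. It is the length of the time interval between two visits to the head of $f_k$ in round $j$. For fixed $k$, these intervals have disjoint interiors, again by monotonicity. The heads of the $f_k$ are distinct, so
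$$\sum_{j=1}^p\sum_{k=1}^r|g_k(t^j)|\le W. \tag{3}$$

*Case 1: $C$ is not the arc sequence of a closed nonstop walk of cost zero.* The set of all $t$ with $\sum_k c_{f_k}(t_k)\le0$ is compact by Assumption 2. The continuous function $\sum_k|g_k|$ has no zero on this set. Indeed, a zero would describe a closed nonstop walk, whose cost would be zero by Assumption 1. So the function is at least some $\delta_C>0$ there. By (3), at most $W/\delta_C$ rounds have negative cost, and the total cost is at least $-rMW/\delta_C$.

*Case 2: $C$ is the arc sequence of such a walk.* Then $\tau(C)=0$ and every $c_{f_k}$ has bounded variation. Put $s_k:=\tau_{f_1}+\dots+\tau_{f_{k-1}}$ and $u^j_k:=t^j_k-s_k$. Monotonicity gives
$$u^j_1\le u^j_2\le\dots\le u^j_r=t^j_r+\tau_{f_r}\le u^{j+1}_1 ,$$
where the last inequality applies for $j<p$. Consequently, for $j\ge2$,
$$t^{j-1}_k\le u^j_1+s_k\le t^j_k\qquad(k=1,\dots,r).$$
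Since $I_{f_k}$ is an interval, it contains $u^j_1+s_k$. So $C$ can be traversed nonstop from time $u^j_1$. This is a closed walk, and its cost is nonnegative. Comparing round $j$ with it yields
$$\sum_k c_{f_k}(t^j_k)\ge-\sum_k\operatorname{Var}\bigl(c_{f_k};[t^{j-1}_k,t^j_k]\bigr).$$
Summing over $j\ge2$ and adding the first round, we find that the total cost is at least $-rM-\sum_k\operatorname{Var}(c_{f_k};I_{f_k})$. ∎

**Lemma 5** *There is a constant $L\ge0$ such that every walk costs at least $-L$.*

*Proof* Let $z_i:=(v_i,\theta_i)$ be the NTP at which step $i$ begins. For a thick class $A$, the indices $i$ with $z_i\in A$, if there are any, form a range $k,\dots,l$. By Lemma 2, the subwalk from $z_k$ to $z_l$ can be closed up with at most $N_0$ arcs. By Assumption 1, the steps $k,\dots,l$ therefore cost at least $-(N_0+1)M$ in total.

Remove these ranges for all thick classes. By Lemma 3, at most $W/\gamma+1$ subwalks remain. Each is monotone: if $i<j$, $v_i=v_j$ and $\alpha_j<\beta_i$, then $z_i$ and $(v_i,\alpha_j)$ are mutually reachable, so $z_i$ lies in a thick class. Hence we can take
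$$L:=\frac W\gamma(N_0+1)M+\Bigl(\frac W\gamma+1\Bigr)L_1 .\qquad∎$$

### 3.2 Optimal dual solutions

The dual requires right-continuity. This is not automatic for an infimum over walks with arbitrarily many arcs, and we obtain it by examining the largest jumps of the labels.

**Lemma 6** *Let $\Xi\subseteq X$ be a finite set containing all $(v,a_v)$, let $\kappa:\Xi\to\mathbb R$, and put*
$$\varphi(\eta):=\min_{\xi\in\Xi}\bigl(\kappa(\xi)+d(\xi,\eta)\bigr)\qquad(\eta\in X). \tag{4}$$
*Then $-\varphi$ is dual feasible.*

*Proof* We have $\min\kappa-L\le\varphi\le\max\kappa$. Define the *slack* of a stay $\{v\}\times[\alpha,\beta]$ as $\varphi_v(\alpha)-\varphi_v(\beta)$. Define the slack of a step $(e,\theta)$ with $e=(v,w)$ as $c_e(\theta)+\varphi_v(\theta)-\varphi_w(\theta+\tau_e)$. All slacks are nonnegative, because walks can be extended by stays and steps. So only right-continuity remains to be shown.

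Let $j(v,\theta):=\varphi_v(\theta)-\varphi_v(\theta+)$ for $\theta<b_v$, and suppose that $j$ is not identically zero. Each $\varphi_v$ is bounded and nonincreasing. Hence $j$ has a maximum $\Delta>0$, attained on a finite set $F$. For small $h>0$, the set
$$F_h:=\bigcup_{(w,\vartheta)\in F}\{w\}\times(\vartheta,\vartheta+h)$$
is contained in $X\setminus\Xi$. We claim that there are $h,\rho>0$ such that every stay or step leading from $X\setminus F_h$ into $F_h$ has slack at least $\rho$.

Such a stay ends after a time $\vartheta$ with $(w,\vartheta)\in F$ and begins no later than $\vartheta$. So its slack is at least $\Delta$.

For steps, consider one of the finitely many pairs consisting of a point $(w,\vartheta)\in F$ and an arc $e=(v,w)$. Put $\theta:=\vartheta-\tau_e$. The steps in question are $(e,\theta+u)$ with $0<u<h$. For small $h$ there are none unless $I_e$ contains $[\theta,\theta+h]$, which we now assume. If $(v,\theta)\in F$, these steps begin in $F_h$. Otherwise, by lower semi-continuity, the limit inferior of their slack as $u\downarrow0$ is at least
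$$c_e(\theta)+\varphi_v(\theta)-j(v,\theta)-\varphi_w(\vartheta)+\Delta\ \ge\ \Delta-j(v,\theta)\ >\ 0 .$$
This proves the claim.

Fix $\eta\in F_h$. Every walk $P$ from some $\xi\in\Xi$ to $\eta$ must enter $F_h$. Adding up its slacks gives
$$\rho\le c(P)+\varphi(\xi)-\varphi(\eta)\le c(P)+\kappa(\xi)-\varphi(\eta).$$
By (4), the infimum of the right-hand side over $\xi$ and $P$ is zero, a contradiction. ∎

These lemmas give the first main result.

**Theorem 1 (No duality gap)** *Suppose that Assumptions 1–3 hold. For arbitrary real transit times and every feasible pair of terminals,*
$$V[\mathrm{LPM}]=V[\mathrm{LPM}^*]=d(\xi_s,\xi_t)\in\mathbb R,$$
*and the dual has an optimal solution. The primal has an optimal solution if and only if there is a shortest path from $\xi_s$ to $\xi_t$.*

*Proof* Apply Lemma 6 to $\Xi:=\{\xi_s\}\cup\{(v,a_v):v\in V\}$, with $\kappa(\xi_s):=0$ and $\kappa:=N_0M+L$ elsewhere. If $(\xi_s,\eta)$ is feasible, Lemmas 2 and 5 give
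$$d(\xi_s,\eta)\le N_0M\le\kappa(\xi)+d(\xi,\eta)\qquad\forall\xi\in\Xi\setminus\{\xi_s\},$$
so $\varphi(\eta)=d(\xi_s,\eta)$. In particular $\varphi(\xi_s)=0$ by Assumption 1. Thus $\pi:=-\varphi$ is dual feasible with value $d(\xi_s,\xi_t)$. Weak duality and the flows $\chi^P$ now give
$$d(\xi_s,\xi_t)\le V[\mathrm{LPM}^*]\le V[\mathrm{LPM}]\le d(\xi_s,\xi_t).$$
A shortest path $P$ gives the optimal flow $\chi^P$. Conversely, an optimal flow gives a shortest path by Lemma 1. ∎

## 4 Characterization of strong duality

It remains to decide when shortest paths exist. Bounded variation is too weak for this even with zero transit times, as Example 1 with $f(\theta)=\theta^2\sin(1/\theta)$ shows (see [5, Example 4]). Unless stated otherwise, we therefore make the following assumption in this section.

**Assumption 4** *The cost function of every critical arc is piecewise analytic.*

A function on a compact interval is *piecewise analytic* if finitely many breakpoints divide the interval into open pieces, on each of which the function agrees with one that is analytic on a neighborhood of the closed piece. Assumption 4 implies Assumption 3.

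### 4.1 Rays and zero-cost closed walks

An *infinite nonstop walk* is a sequence of steps $\omega=((e_i,\theta_i))_{i\ge1}$ in which consecutive arcs fit together and $\theta_{i+1}=\theta_i+\tau_{e_i}$. It visits the NTPs $z_i(\omega):=(\operatorname{tail}(e_i),\theta_i)$. We call $\omega$ a *ray* if these NTPs are pairwise distinct. We call it *cheap* if the costs of its initial segments are bounded above. By Lemma 5, the costs of all finite segments of a cheap walk are then bounded.

Let $H\subseteq X$ be the set of NTPs visited by closed walks $Z$ with $c(Z)=0$ and $\lambda(Z)>0$. The condition that replaces rationality is the following.

**Condition (R)** *Every cheap ray visits $H$.*

*Example 2* Let $\nu\in(0,1)$ be irrational. Take one node with window $[0,1]$ and two loops with transit times $\nu$ and $\nu-1$. The orbits of the rotation $\theta\mapsto\theta+\nu \pmod 1$ are rays. Let $c_e:=-\rho\tau_e$ with $\rho\ge0$, which corresponds to free arcs and a waiting cost of $\rho$ per time unit. Every ray is cheap, and a closed walk $Z$ costs $\rho\lambda(Z)$.

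For $\rho>0$ we have $H=\emptyset$, and (R) fails. For $\rho=0$ we can descend from time $1$ to time $0$ on the second loop, waiting if necessary, and then wait until time $1$. Hence $H=X$, and (R) holds.

Steps lie in the compact space formed by the disjoint union of the intervals $I_e$. We say that finite or infinite walks $P_k$ *converge* to $\omega$ if their numbers of steps tend to infinity and, for each $i$, the $i$-th step of $P_k$ converges to that of $\omega$. In particular, the $i$-th arcs eventually agree. The infinite nonstop walks form a compact metrizable space under this convergence. The *shift* $T$, which deletes the first step, is continuous on it.

In a nonstop walk, $z_i=z_j$ holds exactly when $(e_i,\dots,e_{j-1})$ is closed and has transit time zero. This depends only on the arcs. Hence a limit of rays, or of nonstop paths, is a ray.

**Lemma 7** *If a cheap infinite nonstop walk $\omega$ visits infinitely many NTPs, then there is a cheap ray that visits only NTPs of $\omega$.*

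*Proof* Let $B$ bound the costs of the initial segments of $\omega$. Deleting closed subwalks from these segments gives infinitely many nonstop paths that start at $z_1(\omega)$, visit only NTPs of $\omega$, and cost at most $B$. Their initial segments cost at most $B+L$ and form an infinite, finitely branching tree. König's lemma gives the ray. ∎

**Lemma 8** *For every cheap ray $\omega$ there is an uncountable set $K\subseteq X$ such that each $\xi\in K$ is the start of a cheap ray $\omega^\xi$ with the following properties:*

1. *the NTPs of $\omega^\xi$ form a dense subset of $K$;*
2. *$\omega^\xi$ is the limit of $T^{n_k}\omega$ for some sequence $n_k\to\infty$.*

*Proof* The limits of sequences $T^{n_k}\omega$ with $n_k\to\infty$ form a nonempty compact set that $T$ maps into itself. Its elements are rays, and they are cheap by lower semi-continuity. By Zorn's lemma, it has a minimal nonempty closed subset $\Omega$ with $T\Omega\subseteq\Omega$. By minimality, the forward orbit of every element of $\Omega$ is dense in $\Omega$.

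Let $K:=z_1(\Omega)$, and for $\xi\in K$ choose $\omega^\xi\in\Omega$ starting at $\xi$. Both properties follow. The orbit of $T\omega^\xi$ is dense as well, so $\xi$ is a limit of points $z_i(\omega^\xi)$ with $i\ge2$. These differ from $\xi$ because $\omega^\xi$ is a ray. Thus $K$ is a nonempty compact set without isolated points, and hence uncountable. ∎

Let $\Lambda$ be the additive group generated by the transit times. For $A\subseteq X$, let $[A]$ be the set of NTPs whose time differs from the time of some point of $A$ by an element of $\Lambda$. If $A$ is countable, so is $[A]$. A nonstop walk that starts outside $[A]$ never visits $[A]$.

We next use analyticity, by shifting nonstop parts of walks as in [5]. For a nonempty arc sequence $Q$, let $I_Q$ be the compact interval, possibly empty, of times at which a nonstop traversal of $Q$ can start. Let $c_Q(\theta)$ be the cost of that traversal.

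If $c_Q$ is piecewise analytic, let $S_Q$ consist of the endpoints of $I_Q$, the breakpoints of $c_Q$, and the zeros of $c_Q'$ on the pieces where $c_Q$ is not constant. This set is finite. Moreover,
$$\text{a local minimizer }\theta\notin S_Q\text{ of }c_Q\text{ is interior to }I_Q\text{, and }c_Q\text{ is constant near }\theta. \tag{5}$$

A *block* of a walk is a maximal run of consecutive steps with no waiting between them. It is *inner* if the stays before and after it have positive length. All blocks except possibly the first and the last are inner. An inner block with arc sequence $Q$ can be moved to any sufficiently close starting time in $I_Q$, with the other steps and the ends of the walk unchanged.

**Lemma 9** *Suppose that all arcs of a walk $P$ have piecewise analytic costs. Then there is a walk $P'$ with the same ends and arc sequence such that $c(P')\le c(P)$ and every inner block of $P'$ starts at a time in $S_Q$, where $Q$ is the arc sequence of that block.*

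*Proof* The vectors $(\theta_1,\dots,\theta_n)$ of the walks with these ends and arcs form a compact set, on which the cost is lower semi-continuous. The minimizers form a nonempty compact set. Choose one that maximizes $\sum_i\theta_i$. Each inner block then starts at a local minimizer of its function $c_Q$. If this time were not in $S_Q$, then by (5) the block could be delayed at no cost. ∎

**Lemma 10** *There is an open set $U\subseteq H$ such that $H\setminus U$ is countable and the following holds. For each point of $U$ there are an open neighborhood $J$ and an integer $n$ such that every ordered pair of points of $J$ is joined by a shortest walk with at most $n$ arcs.*

*Proof* For $\zeta\in X$ and $m\in\mathbb N$, let $H(\zeta,m)$ be the set of NTPs visited by closed walks through $\zeta$ that have cost zero, positive waiting time and at most $m$ arcs. Let $U$ be the union of the interiors of these sets.

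If $\xi,\eta\in H(\zeta,m)$, the two corresponding closed walks can be rearranged into a walk from $\xi$ via $\zeta$ to $\eta$ and a walk from $\eta$ via $\zeta$ to $\xi$. Each has at most $2m$ arcs, and their costs add up to zero. By Assumption 1 both are shortest. This proves the last assertion.

Now let $\xi\in H\setminus U$, and let $Z$ be a closed walk with $m$ arcs showing that $\xi\in H$. Choose $\zeta$ strictly between the ends of a stay of positive length, and regard $Z$ as starting and ending at $\zeta$. Then all blocks of $Z$ are inner. The point $\zeta$ and all points strictly between the ends of a stay belong to $U$. So $\xi$ is the beginning or the end of a step in some block. Let $Q$ be the arc sequence of this block and $\theta$ its starting time. All arcs of $Q$ are critical, so $S_Q$ is defined.

Moving the block to a nearby time $\theta'\in I_Q$ gives a closed walk through $\zeta$ with $m$ arcs, unchanged waiting time, and cost $c_Q(\theta')-c_Q(\theta)$. By Assumption 1, $\theta$ is a local minimizer of $c_Q$. If $\theta\notin S_Q$, then by (5) all small moves in both directions give closed walks of cost zero. This would make $\xi$ an interior point of $H(\zeta,m)$. Hence $\theta\in S_Q$. There are only countably many pairs $(Q,\theta)$ with $\theta\in S_Q$, and each accounts for finitely many NTPs. ∎

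### 4.2 Strong duality

We first show that (R) bounds the number of arcs that a shortest path needs. Call a walk *irreducible* if every walk with the same ends and fewer arcs has strictly larger cost. We use the following facts.

- Every walk can be replaced by an irreducible one with the same ends and no larger cost.
- Subwalks of irreducible walks are irreducible.
- Irreducible walks are paths.
- Irreducible walks cost at most $N_0M$, by Lemma 2.

**Lemma 11** *Suppose that (R) holds and that irreducible walks $P_k$ converge to an infinite nonstop walk $\omega$. Then $\omega$ visits only finitely many NTPs, and all its arcs from some index on are critical.*

*Proof* By lower semi-continuity, every finite segment of $\omega$ costs at most $N_0M$. So $\omega$ is cheap.

Suppose that $\omega$ visits infinitely many NTPs. Let $\omega'$ be a ray given by Lemma 7, and apply Lemma 8 to $\omega'$. As $K$ is uncountable, we can choose $\xi\in K\setminus[H\setminus U]$. The cheap ray starting at $\xi$ that Lemma 8 provides stays in $K$ and avoids $H\setminus U$. By (R) it visits $H$. Hence $K$ contains a point of $U$. Take $J$ and $n$ for this point from Lemma 10.

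By property 2 of Lemma 8, $\omega'$ visits $J$ infinitely often. Since $\omega'$ is a ray, $J$ contains infinitely many NTPs of $\omega$. Choose $i,j$ with $j-i>n$ and $z_i(\omega),z_j(\omega)\in J$. For large $k$, the $i$-th and $j$-th steps of $P_k$ also begin in $J$. The subwalk of $P_k$ between these two NTPs has more than $n$ arcs, although a shortest walk with at most $n$ arcs joins them. This contradicts irreducibility.

Thus the NTPs and steps of $\omega$ form a finite directed graph. Its cycles have nonnegative cost, and those using a noncritical arc have positive cost. There are finitely many cycles, so the latter cost at least some $\delta>0$. Each initial segment of $\omega$ decomposes into a simple path and cycles of this graph. Since the costs of the segments are bounded, so is the number of cycles with a noncritical arc in these decompositions. Hence noncritical arcs occur only finitely often in $\omega$. ∎

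**Lemma 12** *If (R) holds, there is an $N$ such that every feasible pair is joined by a shortest path with at most $N$ arcs.*

*Proof* We bound the number of arcs of irreducible walks in three stages.

*Nonstop walks.* Suppose there are arbitrarily long irreducible nonstop walks. A subsequence converges to an infinite nonstop walk. The limit is a ray because the walks are paths, and this contradicts Lemma 11. So irreducible nonstop walks have at most $N_1$ arcs, for some $N_1$.

*Walks with only critical arcs.* Let $P$ be such a walk and suppose it is irreducible. The walk $P'$ of Lemma 9 has the same number of arcs and no larger cost, so it is irreducible too. Each of its blocks therefore has at most $N_1$ arcs. Each inner block is described by a pair $(Q,\theta)$ with $\theta\in S_Q$, where $Q$ consists of at most $N_1$ critical arcs. There are finitely many such pairs, and none occurs twice because $P'$ is a path. Hence $P$ has at most $N_2$ arcs, for some constant $N_2$.

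*All walks.* Suppose that for each $k$ some irreducible walk has at least $k^2$ arcs. By (1), it has a subwalk $P_k$ with $k$ arcs and $\lambda(P_k)\le W/k$. A subsequence of the $P_k$ converges, and the limit is nonstop. By Lemma 11, the limit contains $N_2+1$ consecutive critical arcs. So does $P_k$ for large $k$ in the subsequence, which contradicts the second stage.

Thus irreducible walks have at most $N$ arcs, for some $N$, and $d(\xi,\eta)$ is an infimum over finitely many arc sequences. For each sequence the admissible time vectors form a compact set, and the cost is lower semi-continuous. So the infimum is attained, and an irreducible walk attaining it is the required path. ∎

A bound on the number of arcs also controls the form of the dual solution.

**Lemma 13** *Suppose that all cost functions are piecewise analytic and that every feasible pair is joined by a shortest path with at most $N$ arcs. Then the functions $\varphi_v$ in (4) are piecewise analytic.*

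*Proof* Fix $\xi\in\Xi$. Let $\mathcal P$ be the set of walks from $\xi$ that have at most $N$ arcs, do not wait at their end, and in which every block starts at $\xi$ or at a time in its set $S_Q$. This set is finite and includes the trivial walk at $\xi$.

By Lemma 9, whenever $(\xi,(v,\theta))$ is feasible, it has a shortest walk of the following form. The walk follows some $P\in\mathcal P$, then waits, and finally traverses nonstop a possibly empty arc sequence $Q$ with at most $N$ arcs, ending at $(v,\theta)$. For fixed $P$ and $Q$, this concatenation is a walk for all $\theta$ in a compact, possibly empty, interval. Its cost is $c(P)+c_Q(\theta-\tau(Q))$, with $c_Q:=0$ for empty $Q$.

Hence $\varphi_v$ is the lower envelope of finitely many piecewise analytic functions on compact intervals covering $I_v$. Subdivide $I_v$ at all their endpoints and breakpoints. Two functions that are analytic near a compact interval either coincide on it or agree at only finitely many of its points. A further finite subdivision therefore proves the claim. ∎

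We now prove that (R) is necessary. If it fails, we find two NTPs whose mutual distances add up to zero, although every round trip between them has positive cost.

**Lemma 14** *If every feasible pair is joined by a shortest path, then (R) holds.*

*Proof* Suppose that a cheap ray $\omega=((e_i,\theta_i))_{i\ge1}$ avoids $H$, and apply Lemma 8 to it. Every point of $K$ is a limit of NTPs of $\omega$, so $K$ misses the open set $U\subseteq H$. By Lemma 10, $K\cap H$ is countable.

By Lemma 6 there is a dual feasible $\pi$. It is bounded, and its set $D$ of discontinuities is countable. Consider the reduced costs
$$r(e,\theta):=c_e(\theta)-\pi_v(\theta)+\pi_w(\theta+\tau_e)\ge0\qquad(e=(v,w)).$$
Their partial sums along $\omega$ are bounded, because $\omega$ is cheap. Hence $r(e_i,\theta_i)\to0$.

Let $\xi\in K\setminus[D]$. Each step of $\omega^\xi$ is a limit of steps of $\omega$ whose indices tend to infinity, and $\pi$ is continuous at both of its ends. By lower semi-continuity its reduced cost is zero. Consequently,
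$$\text{the segment of }\omega^\xi\text{ from }\xi\text{ to an NTP }z\text{ costs }\pi(\xi)-\pi(z). \tag{6}$$

Remove from $K$ the points of $[D]$, the points of $H$, and the points that are isolated from the left in $K$. Only countably many points are removed, so the remaining set $K^0$ is uncountable. Choose $\xi\in K^0$ and $\eta=(w,\vartheta)\in K^0\setminus[\{\xi\}]$.

For every $\varepsilon>0$, the set $\{w\}\times(\vartheta-\varepsilon,\vartheta)$ meets $K$. By density it contains an NTP $z$ of $\omega^\xi$. Follow $\omega^\xi$ to $z$ and then wait until $\eta$. By (6) and the continuity of $\pi$ at $\eta$, letting $\varepsilon\to0$ gives
$$d(\xi,\eta)\le\pi(\xi)-\pi(\eta).$$
In the same way, $d(\eta,\xi)\le\pi(\eta)-\pi(\xi)$.

By hypothesis there are shortest paths in both directions. Together they form a closed walk through $\xi$ of cost at most zero, and hence of cost zero. This walk must wait, since $\eta\notin[\{\xi\}]$. So $\xi\in H$, contrary to $\xi\in K^0$. ∎

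We arrive at the second main result.

**Theorem 2 (Strong duality)** *Suppose that Assumptions 1, 2 and 4 hold. For arbitrary real transit times, the following statements are equivalent.*

- (a) *Strong duality holds for every feasible pair of terminals.*
- (b) *Every feasible pair is joined by a shortest path.*
- (c) *For some $N$, every feasible pair is joined by a shortest path with at most $N$ arcs.*
- (d) *Condition (R) holds.*

*If these statements hold, then for every feasible pair of terminals the primal optimum is attained at an extreme point. If, in addition, all cost functions are piecewise analytic, then the dual has a piecewise analytic optimal solution.*

*Proof* Statements (a) and (b) are equivalent by Theorem 1. Lemma 14 shows that (b) implies (d), Lemma 12 shows that (d) implies (c), and (c) clearly implies (b). For a shortest path $P$, the flow $\chi^P$ is an optimal extreme point. The last assertion is Lemma 13, applied to the dual solution constructed in the proof of Theorem 1. ∎

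### 4.3 Consequences and limits

With rational transit times, a nonstop walk can visit only finitely many NTPs. There are then no rays, so (R) holds, and we recover [5, Theorem 2] for any real time horizon. With positive transit times, as in [9], there are neither rays nor critical arcs, so Assumption 2 alone gives strong duality. The next corollary identifies all transit times for which (R) holds regardless of windows and costs.

**Corollary 1** *For a finite directed graph with real transit times, the following statements are equivalent.*

1. *Strong duality holds for all compact windows, all costs satisfying Assumptions 1, 2 and 4, and all feasible pairs of terminals.*
2. *In each strongly connected component, the transit times of the cycles are all nonnegative, or all nonpositive, or all integer multiples of one real number.*

*If statement 2 fails, then statement 1 fails already for the constant costs $c_e=-\tau_e$.*

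*Proof* Assume statement 2. A ray would visit some node $v$ at infinitely many different times in $I_v$. Each of these times differs from the first by a sum of transit times of cycles in the component of $v$. In all three cases, only finitely many such sums lie in a bounded interval. So there is no ray, and Theorem 2 applies.

Now suppose that a component violates statement 2. It has cycles with transit times of both signs. If all ratios between positive and negative cycle transit times were rational, all cycle transit times would be integer multiples of one number. Hence the component has cycles $C_1,C_2$ with $p:=\tau(C_1)>0>\tau(C_2)$ and $\tau(C_2)/p$ irrational.

Fix a node $u$ of $C_1$. Go from $u$ to $C_2$, traverse $C_2$ exactly $k$ times, and return to $u$, using fixed connections. The transit time of this arc sequence is negative for large $k$, and it is a rational multiple of $p$ for at most one $k$. We thus obtain a closed arc sequence $Q$ at $u$ with $\tau(Q)=-q<0$ and $p/q$ irrational.

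Start at $(u,0)$. Repeatedly traverse $C_1$ if the current time is in $[0,q)$ and $Q$ if it is in $[q,p+q)$. The time after $n$ traversals is $np\bmod(p+q)$, and these times are distinct. For sufficiently large compact windows, we obtain an infinite nonstop walk that visits infinitely many NTPs.

With $c_e=-\tau_e$, a walk $P$ from time $\alpha$ to time $\beta$ costs $\lambda(P)-(\beta-\alpha)$. So Assumptions 1, 2 and 4 hold, $H=\emptyset$, and the infinite walk is cheap. By Lemma 7, Condition (R) fails. By Theorem 2, so does statement 1. ∎

Every failure of strong duality under Assumptions 1 and 2 disappears after an arbitrarily small uniform increase of the arc costs.

**Corollary 2** *Suppose only that Assumptions 1 and 2 hold, and let $\varepsilon>0$. For the costs $c_e+\varepsilon$, strong duality holds for every feasible pair of terminals.*

*Proof* Neither the costs $c_e+\varepsilon/2$ nor the costs $c_e+\varepsilon$ have critical arcs. Apply Lemma 5 to the former. With respect to the latter, a walk with $n$ arcs then costs at least $n\varepsilon/2-L$. So no ray is cheap, and Theorem 2 applies. ∎

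Finally, the optimal dual solution in Theorem 1 cannot in general be chosen piecewise analytic, even for analytic costs. We adapt the classical small divisor construction of a smooth coboundary with an irregular transfer function (cf. [3]).

*Example 3* Let $q_1:=2$, $q_{k+1}:=2^{q_k^2}$ and $\nu:=\sum_k1/q_k\in(0,1)$. The binary expansion of $\nu$ is not eventually periodic, so $\nu$ is irrational. In the network of Example 2, put
$$g(\theta):=\sum_{k\ge1}\frac{\cos(2\pi q_k\theta)}{2\pi q_k^2},\qquad c_e(\theta):=g(\theta)-g(\theta+\nu)-\tau_e .$$
The distance from $q_k\nu$ to the integers is at most $2q_k/q_{k+1}$. For complex $z$, the $k$-th term of the series for $g(z)-g(z+\nu)$ therefore has modulus at most $2^{-q_k^2}e^{2\pi q_k|\operatorname{Im}z|}$. So both cost functions are entire.

The function $g$ is continuously differentiable with $|g'|\le\nu<1$. Hence $\psi(\theta):=\theta+g(\theta)$ is dual feasible and satisfies all arc constraints with equality. In particular, Assumption 1 holds.

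Let $u$ be the difference between any dual feasible solution and $\psi$. Then $u(\theta)\le u(\theta+\nu\bmod1)$ on $[0,1)$. Both sides have the same integral, so equality holds almost everywhere. Irrational rotations are ergodic, so $u$ is almost everywhere constant. A dual feasible solution that is analytic on an interval would therefore make $g$ analytic on that interval.

But $g$ is analytic on no interval. Otherwise a tail of its series, with period shorter than that interval, would be analytic on $\mathbb R$, and so would $g$. This is impossible because the Fourier coefficients of $g$ do not decay exponentially. Thus the dual has an optimal solution for every feasible pair of terminals, but no dual feasible solution is analytic on any interval.

## References

1. S. Artstein-Avidan, S. Sadovsky, and K. Wyczesany. A Rockafellar-type theorem for non-traditional costs. arXiv:2011.13263, 2020.
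2. K. L. Cooke and E. Halsey. The shortest route through a network with time-dependent internodal transit times. *Journal of Mathematical Analysis and Applications*, 14, 1966.
3. H. Furstenberg. Strict ergodicity and transformation of the torus. *American Journal of Mathematics*, 83:573–601, 1961.
4. W. H. Gottschalk and G. A. Hedlund. *Topological Dynamics*. American Mathematical Society, Providence, 1955.
5. R. Koch and E. Nasrabadi. Continuous-time dynamic shortest paths with negative transit times. Preprint, Technische Universität Berlin. Theorem and example numbers refer to this version. See also their MATHEON preprint *A duality theory for continuous-time dynamic shortest paths with negative transit times*, 2011.
6. R. Koch and E. Nasrabadi. Flows over time in time-varying networks: Optimality conditions and strong duality. arXiv:1401.6053, 2014.
7. A. Orda and R. Rom. Shortest-path and minimum-delay algorithms in networks with time-dependent edge-length. *Journal of the ACM*, 37:607–625, 1990.
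8. A. Orda and R. Rom. Minimum weight paths in time-dependent networks. *Networks*, 21, 1991.
9. A. B. Philpott. Continuous-time shortest path problems and linear programming. *SIAM Journal on Control and Optimization*, 32:538–552, 1994.
10. M. C. Pullan. A study of general dynamic network programs with arc time-delays. *SIAM Journal on Optimization*, 7:889–912, 1997.
11. M. Zavidovique. Strict sub-solutions and Mañé potential in discrete weak KAM theory. arXiv:0905.0615, 2009.

## A Proof of the technical lemma

*Proof of Lemma 1* We first represent the storage as a mixture of waiting intervals, using the standard quantile coupling.

By (2), $\sum_vy_v(\mathbb R)=0$. Feasibility gives $y_v(\mathbb R)\ge0$, so $y_v(\mathbb R)=0$ for each $v$. The positive and negative parts of $y_v$ are therefore measures on $I_v$ of the same mass $m_v$. Their distribution functions satisfy $F_v^+\ge F_v^-$. For $0<u<m_v$ define
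$$p_v(u):=\min\{\theta:F_v^+(\theta)\ge u\},\qquad q_v(u):=\min\{\theta:F_v^-(\theta)\ge u\}.$$
Then $p_v\le q_v$, and these maps carry Lebesgue measure on $(0,m_v)$ to the positive and negative parts of $y_v$, respectively.

Let $f$ be a bounded Borel function on $X$. Integrating $f_v$ against (2) and summing over $v$ gives
$$f(\xi_s)-f(\xi_t)=\sum_{e=(v,w)}\int\bigl(f_v(\theta)-f_w(\theta+\tau_e)\bigr)\,dx_e+\sum_{v}\int_0^{m_v}\bigl(f_v(p_v(u))-f_v(q_v(u))\bigr)\,du. \tag{7}$$
For $f=\pi$, the integrands in the first sum are at most $c_e$, and those in the second sum are nonpositive. This proves weak duality.

Now suppose that equality holds. Call a step $(e,\theta)$ *tight* if its dual constraint holds with equality, and call a stay tight if $\pi$ is constant on it. Then $(e,\theta)$ is tight for $x_e$-almost every $\theta$, and $\{v\}\times[p_v(u),q_v(u)]$ is tight for almost every $u$. Let $B$ be the set of NTPs reachable from $\xi_s$ by walks whose steps and stays are all tight.

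The set $B$ is Borel. Indeed, the NTPs reached from a Borel set by one tight step form a finite union of translates of Borel sets. Passing to the NTPs reached by one tight stay adds at most one subinterval of each nondegenerate level interval of a function $\pi_v$, and there are only countably many such level intervals. So both operations preserve Borel sets, and $B$ is a countable union of sets obtained by iterating them from $\{\xi_s\}$.

No tight step or stay leads out of $B$. For $f=1_B$, all integrands in (7) are therefore nonpositive almost everywhere. Since $\xi_s\in B$, we obtain $\xi_t\in B$. The cost of a tight walk from $\xi_s$ to $\xi_t$ telescopes to $\pi(\xi_s)-\pi(\xi_t)$. Deleting closed subwalks gives a path of no larger cost, and by weak duality its cost is the same. ∎
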